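\documentclass[11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{lemma}[theorem]{\indent Lemma}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}
\def\err{\mathcal{E}}
\def\U{\mathcal{U}}

\title{The Extinction Rate of a System of Spiking Neurons with Synaptic Facilitation and a Low Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
In the working memory model of André and Pouzat, $N$ stochastic neurons spike at rate $\beta$ once their potential has reached a threshold $\theta$, and their synapses lose facilitation at rate $\lambda$. We ask how the sustained activity ends, and what each unit of threshold costs in lifetime. Fix $\beta,\lambda>0$ and let $p=\beta/(\beta+\lambda)$. If $1\le\theta\le N^\kappa$ with $\kappa<\min(1/2,p)$, we prove that the extinction rate under the quasi-stationary distribution is equivalent, as $N\to\infty$, to
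\[
\beta Np\,(1-p^2)^{N-1}\,\frac{(\beta N/\lambda)^{\theta-1}}{(\theta-1)!}.
\]
In the same range we show that the extinction time is asymptotically exponential when a positive fraction of the neurons starts active and facilitated. For such a start we also find the law of the last transmitted spikes, and prove that the final proportions of neurons at the $\theta$ subthreshold levels are asymptotically uniform on the simplex. For every $\theta=o(N)$ the formula remains correct up to a factor $e^{o(\theta)}$.

\section{Introduction}

\subsection{The loss of a memory}

Some prefrontal neurons keep firing while an animal holds a cue in memory, and interruptions of this activity go together with errors \cite{fuster}. André and Pouzat \cite{AP} proposed a minimal stochastic model of the phenomenon, motivated by the facilitating synapses described in \cite{wang}. Their simulations show a steady activity that stops all at once. They proved that the model has a unique quasi-stationary distribution (QSD), under which the extinction time is exponential with some rate $\gamma$. They computed $\gamma$ numerically for five neurons. For larger networks the eigenvalue problem is too big, and they used simulations.

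We ask what happens during the last few spikes. One might expect the network to die because nearly all its synapses have lost facilitation at the same moment. For low thresholds this guess is wrong, even on the exponential scale. When the $\theta$-th last transmitted spike is emitted, a fraction $\beta/(2\beta+\lambda)$ of the neurons is still active and facilitated. The network dies because all but $\theta-1$ of these neurons lose their facilitation before they spike. Describing this event precisely gives an explicit asymptotic formula for $\gamma$.

\subsection{Metastability and extinction rates}

In the pathwise approach of \cite{CGOV}, a first requirement for metastability is an asymptotically exponential exit time. This has been proved for several networks of leaky neurons without plasticity \cite{andre,APl,laxa}. For a mean-field network of that kind, Löcherbach and Monmarché \cite{LM} obtained, in suitable ranges of parameters, an exponential lower bound on the last spiking time and exponential limit laws for exit times. Networks with short-term plasticity have been studied through their mean-field limits, in \cite{GLPP} for facilitation and in \cite{CLS} for depression. These results concern other models. For the model of \cite{AP} we know of no earlier asymptotic formula for $\gamma$, or for $\log\gamma$.

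Extinction rates with their prefactors are known for birth-and-death chains \cite{CCM}; see \cite{AM} for the WKB approach. The present chain has dimension $2\theta+1$, which may grow with $N$, and it is not reversible. One transition can move a macroscopic number of neurons, and such transitions do occur at the end of the trajectory. We rely on classical tools: a Poisson construction, exponential tilting and a last-exit decomposition. They apply because the neurons become independent once the transmitted spikes are prescribed.

\subsection{Overview}

Section \ref{sec:model} recalls the model and states the results. In Section \ref{sec:cut} we cut the trajectory into fast stretches and pauses, and show that a pause shortly before the final one is negligible. Section \ref{sec:last} computes the probability of the final sequence of spikes. The extinction rate is obtained in Section \ref{sec:rate}, and the description of the extinction in Section \ref{sec:end}.

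\section{Definition of the model and results}\label{sec:model}

Each of the $N$ neurons has a potential, or \emph{level}, in $\{0,\dots,\theta\}$ and a synapse that is facilitated or not. A neuron is \emph{active} at level $\theta$ and \emph{quiescent} below it. An active neuron spikes at rate $\beta$; its potential then drops to $0$ and its synapse becomes facilitated. The spike is \emph{efficient} if the synapse was already facilitated, in which case every other quiescent neuron moves up one level. Facilitation is lost at rate $\lambda$.

Let $z_{i,1}$ and $z_{i,0}$ count the facilitated and unfacilitated neurons at level $i$. The absorbing region of \cite{AP} is
\[
A=\Big\{z_{\theta,0}+\sum_{j\ge0}z_{j,1}\le\theta\Big\}\cup\bigcup_{i=1}^\theta\Big\{\sum_{j\ge i}z_{j,1}\le\theta-i\Big\}.
\]
Let $\tau$ be its hitting time, and $R^*$ the set of states outside $A$ in which all levels are occupied. We use the following facts from \cite[Sections 3 and 4]{AP}. At most $\theta$ efficient spikes occur after $\tau$. The chain is irreducible on $R^*$ and has a unique QSD $\mu$ there, which charges every state of $R^*$. Finally, $\P_\mu(\tau>t)=e^{-\gamma t}$ for some $\gamma>0$.

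\subsection{Main results}

Throughout, $\beta,\lambda>0$ are fixed, and we write
\[
\eta=\frac\lambda\beta,\quad p=\frac{\beta}{\beta+\lambda},\quad q=1-p,\quad \rho=1-p^2,\quad
\Gamma=\beta Np\,\rho^{N-1}\frac{(N/\eta)^{\theta-1}}{(\theta-1)!}.
\]

\begin{theorem}\label{thm:rate}
Let $0<a<\min(1,\beta/\lambda)$. There are a constant $C$ and a sequence $\varepsilon_N\to0$ such that, for all $1\le\theta\le N/2$,
\[
\Big|\log\frac\gamma\Gamma\Big|\le C\,\theta\Big(\frac\theta N\Big)^a+\varepsilon_N .
\]
In particular $\gamma\sim\Gamma$, uniformly in $\theta\le N^\kappa$, whenever $\kappa<\min(1/2,p)$.
\end{theorem}

The second result involves the probability density
\[
\varphi(t)=\frac\beta\rho\big(e^{-\beta t}-p\,e^{-(\beta+\lambda)t}\big),\qquad t>0 .
\]

\begin{theorem}\label{thm:end}
Let $N\to\infty$ with $1\le\theta\le N^\kappa$, where $\kappa<\min(1/2,p)$. Start the network from $\mu$, or from a state with at least $c_0N$ active facilitated neurons, for a fixed $c_0>0$.
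\begin{enumerate}
\item[(i)] $\Gamma\tau$ converges in law to an exponential variable of mean $1$, and $\Gamma\,\E\tau\to1$.
\item[(ii)] Let $S^*$ be the time of the $\theta$-th last efficient spike, which exists with probability tending to $1$. At time $S^*$ the fractions of active facilitated and of active unfacilitated neurons converge in probability to $p/(1+p)$ and $1/(1+p)$. The times of the $\theta-1$ remaining efficient spikes, measured from $S^*$, are within $o(1)$ in total variation of an ordered i.i.d. sample of density $\varphi$.
\item[(iii)] Let $z_i^\infty$ be the number of neurons that finally rest at level $i$. There is a coupling with a uniform point $(y_0,\dots,y_{\theta-1})$ of the simplex $\{y_i\ge0,\ \sum y_i=1\}$ such that $\theta\max_{i<\theta}|z^\infty_i/N-y_i|\to0$ in probability.
\end{enumerate}
\end{theorem}

\subsection{Remarks}

In the range of Theorem \ref{thm:end}, raising the threshold from $\theta$ to $\theta+1$ divides the mean lifetime by $(1+o(1))\beta N/(\lambda\theta)$. For every $\theta=o(N)$ we have $\gamma^{1/N}\to\rho=q(1+p)$, whereas the simultaneous loss of all facilitation would suggest the limit $q$. If $\theta/N\to\alpha\in(0,1/2]$, every limit point of $-N^{-1}\log\gamma$ equals
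\[
-\log\rho-\alpha\log\frac{e}{\eta\alpha}+O(\alpha^{1+a}).
\]

\subsection{A heuristic reading of the formula}

When $\theta\ll N$ almost every neuron is active. It is facilitated with probability $p$, so its next spike is efficient with probability $p^2$. Efficient spikes occur at rate $\beta Np$, and for $\theta=1$ each of them is the last with probability about $\rho^{N-1}$.

For larger $\theta$, the dying network can afford $\theta-1$ more efficient spikes. One emitted at time $t$ after $S^*$ has weight proportional to $Ne^{-(\beta+\lambda)t}$. It activates a batch of neurons that spiked just before $S^*$, each of which then spikes efficiently with probability
\[
\pi(t)=pe^{-\lambda t}.
\]
Summing $(1-\pi)^n$ over the batch sizes $n\ge1$ explains the density $\varphi$:
\begin{equation}\label{eq:phi}
e^{-(\beta+\lambda)t}\,\frac{1-\pi(t)}{\pi(t)}=\frac{\rho}{\beta p}\,\varphi(t).
\end{equation}
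The final inefficient spikes turn out to have the same density. The last efficient spikes therefore fall uniformly among them, which explains (iii).

\subsection{Construction and notation}

From now on $\beta=1$, $b=1+\eta=1/p$ and $m=\theta-1$. Each neuron carries two independent Poisson processes. The \emph{rings} have rate $1$, and the neuron spikes at a ring if it is active. The \emph{loss marks} have rate $\eta$ and erase facilitation.

Let $X_t$, $F_t$ and $B_t$ be the numbers of active facilitated, of facilitated and of quiescent neurons. The set $\{X=0\}$ is absorbing and contained in $A$, so its hitting time $\tau_0$ is at least $\tau$. Let $S_1<S_2<\cdots$ be the times of the efficient spikes, with $S_0=0$ and $S_k=\infty$ if there are fewer than $k$. A neuron that spikes in $[S_k,S_{k+1})$ is activated at time $S_{k+\theta}$. We call $d_k=S_{k+\theta}-S_k$ the $k$-th \emph{delay}.

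Looking only at the first clock event of each active facilitated neuron gives three facts, valid from any state:
\begin{gather}
\#\{k\ge1:S_k\le t\}\ \text{ stochastically dominates }\ \mathrm{Bin}\big(X_0,\,p(1-e^{-bt})\big),\label{eq:bin}\\
\P(S_1=\infty)=q^{X_0},\qquad \P(\tau_0\le t)\ge\big(q(1-e^{-bt})\big)^{X_0}.\label{eq:die}
\end{gather}
We also use the compensation formula $\E\sum_{k\ge1}H_{S_k}\one_{\{S_k<\infty\}}=\int_0^\infty\E[X_tH_t]\,dt$ for nonnegative predictable $H$.

\paragraph{The product formula.} Prescribe times $s_1<\dots<s_n$, an \emph{emitter} for each of them, and a horizon $t\in[s_n,\infty]$. Let each neuron follow its own clocks and receive one unit of potential at every $s_k$ of which it is not the emitter. These driven neurons are independent. The efficient spikes of the network up to time $t$ are the prescribed ones if and only if each driven neuron emits exactly the efficient spikes prescribed to it, and then the two descriptions agree. By the multivariate Mecke equation \cite[Theorem 4.4]{LP}, the expectation of a product of single-neuron weights is therefore obtained by multiplying one \emph{factor} per neuron, summing over the emitters and integrating over the times. The factor of a neuron is its expected weight on the event just described, with rings added at its prescribed times.

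\paragraph{Scales.} Put $\alpha=\theta/N$, $\ell=\log(1/\alpha)$, $\Lambda=\theta\ell$ and $\err=\theta\alpha^a$. By \eqref{eq:die} and the bound $bN$ on the total jump rate, $|\log\gamma|\le CN$. Also $|\log\Gamma|\le CN$. So Theorem \ref{thm:rate} is trivial when $\alpha$ is bounded below, and we assume that $\alpha$ is below a small constant and that $N$ is large. Then $\Lambda\ge\log N$ and
\begin{equation}\label{eq:Gamma}
Np\rho^N\le\Gamma\le e^{C\Lambda}\rho^N .
\end{equation}
Let $\eta_1=\min(1,\eta)$. Fix $\epsilon>0$ with $(1-2\epsilon)\eta_1/\eta>a$ and $(1-2\epsilon)b/\eta>1+a$. Fix $c_0>0$ with $q^{c_0}>\rho$; there is no loss in decreasing $c_0$ in Theorem \ref{thm:end}. For a large constant $M$, set
\begin{gather*}
L=\frac{(1-\epsilon)\ell}{\eta},\qquad L_1=\frac{(1-2\epsilon)\ell}{\eta},\qquad W=1+\frac{2\log N}\eta,\qquad T=N^2,\\
\delta'=M\alpha\ell,\qquad\delta=M^2\alpha\ell,\qquad K=N\delta=M^2\Lambda .
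\end{gather*}
The upper bound on $\alpha$ is chosen after all other constants. We then have $L\le W$ and
\begin{equation}\label{eq:scales}
\ell^4e^{-\eta_1L_1}\le\alpha^a,\qquad Ne^{-bL_1}\le\err,\qquad N\delta^2\le\err,\qquad\delta\le\alpha^{\epsilon/2}e^{-\eta L}.
\end{equation}
The letters $c,C$ denote positive constants independent of $N$, $\theta$ and the initial state. In Section \ref{sec:cut} they are also independent of $M$.

We write $u\preceq v$ if $u\le v\exp(C\err+o(1))$ as $N\to\infty$, uniformly in $\theta$ and the initial state. Two kinds of terms fit into this exponent. The first is any bounded function of $\alpha$ that tends to $0$ with $\alpha$, because $\err\ge1$ when $\alpha\ge N^{-1/2}$. The second is $\theta N^{-1/2}\log N$. It is at most $\err$ if $\alpha^a\ge N^{-1/2}\log N$, and otherwise it is $o(1)$ because $a<1$.

\section{Cutting the trajectory into stretches and pauses}\label{sec:cut}

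To bound $\gamma$ from above, we stop the network at its first long delay:
\[
\zeta=\inf\{t\ge L:\ (t-L,t]\text{ contains fewer than $\theta$ efficient spikes}\}.
\]
Thus $\zeta=S_{k_*}+L$, where $k_*$ is the first index with $d_{k_*}>L$, and $\zeta\le\tau+2L$. If $S_k\le\zeta$, then $d_l\le L$ for all $l\le k-\theta$.

The closeness of a state to extinction will be measured by $\Psi(X)$, where
\[
\Psi(x)=\max_{q\le r\le1}\psi_r(x),\qquad \psi_r(x)=\frac{r^x}{(q+pr)^N}.
\]
This function is nonincreasing, and it satisfies $1\le\Psi\le\rho^{-N}$, $\Psi(x-1)\le\Psi(x)/q$ and $q^x\le\rho^N\Psi(x)$. On $\{0,\dots,N\}$ it is bounded by a sum of $N+1\le e^{2\Lambda}$ functions $\psi_r$. So, at the price of a factor $e^{2\Lambda}$, an expectation of $\Psi$ can be bounded for one $r$ at a time.

\subsection{Fast stretches}

An open time interval is \emph{fast} if each of its subintervals $(u,u+\delta]$ contains at least $\theta$ efficient spikes. On a fast interval the network is close to the \emph{free system}, which has the same clocks and initial synapses but in which every ring is a spike. The free synapses are independent two-state chains, with equilibrium probability $p$ and relaxation rate $b$. Let $\bar F_t$ be the number of them that are facilitated, and let $Y_t(d)$ be the number of neurons with a ring in $[t-d,t]$.

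For a given neuron, let $w$ be its last loss mark before $t$, or $0$ if there is none. Call the neuron \emph{doubtful} if it has a ring in $(w,w+\delta]$ and, in addition, either it has a ring in $[w-\delta,w)$, or it is initially quiescent and $w\le\delta$. This depends only on its own clocks. The number $G_t$ of doubtful neurons satisfies
\begin{equation}\label{eq:EG}
\E G_t\le N\delta^2+\delta B_0,\qquad\text{and}\qquad \E G_t\le2N\delta^2\ \text{ if }t\ge W .
\end{equation}
A neuron that is facilitated at time $t$ in the free system but not in the network must be quiescent from $w$ until its next ring. If $(0,t)$ is fast, it is therefore doubtful. Hence, almost surely on the event that $(0,t)$ is fast,
\begin{equation}\label{eq:sandwich}
\bar F_t-G_t\le F_t\le\bar F_t,\qquad\text{and}\qquad B_t\le Y_t(\delta)\ \text{ if }t>\delta .
\end{equation}

\begin{lemma}\label{lem:fast}
Let $C_1=q^{-3}$. For every initial state and every $t>0$,
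\[
\E\big[\Psi(X_t);\ (0,t)\text{ fast},\ B_t\le Y_t(\delta')\big]\le e^{CM\Lambda}\,\Psi(X_0)\,e^{C_1\delta B_0}.
\]
If $t\ge W$, the left-hand side is at most $e^{CM\Lambda}$.
\end{lemma}

\begin{proof}
On this event $X_t\ge\bar F_t-G_t-Y_t(\delta')$. For $r\in[q,1]$, independence of the clocks gives
\[
\E\,\psi_r\big(\bar F_t-G_t-Y_t(\delta')\big)\le\E\psi_r(\bar F_t)\,\exp\big(C_1(\E G_t+N\delta')\big).
\]
Let $h(i)$ be the mean of $r^{\one\{\text{facilitated at }t\}}$ for one free synapse started from $i\in\{0,1\}$. Then $qh(0)+ph(1)=q+pr$ and $r'=h(1)/h(0)\in[r,1]$. It follows that $\E\psi_r(\bar F_t)=\psi_{r'}(F_0)\le\Psi(X_0)$. If $t\ge W$, then $h(i)=q+pr+O(N^{-2})$, so $\E\psi_r(\bar F_t)\le2$. We conclude with \eqref{eq:EG} and \eqref{eq:scales}.
\end{proof}

\begin{lemma}\label{lem:start}
If $M$ is large and $X_0\ge c_0N$, then $(0,2T)$ is fast with probability $1-o(1)$. This remains true if the clocks of different neurons are independent and those of each neuron have density at least $q$ with respect to their original law.
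\end{lemma}

\begin{proof}
Divide time into cells $(u,u+\delta/2]$. For $u\le3$, a \emph{witness} of the cell is an initially active facilitated neuron whose first clock event is a ring in the cell. For $u>3$, it is a neuron with a ring in the cell, no loss mark in $(u-3,u+\delta/2]$, and exactly one ring in $(u-3,u]$, which lies in $(u-2,u-1]$.

If all earlier cells contain $\theta$ efficient spikes, every witness spikes efficiently in its cell. The number of witnesses is a sum of independent indicators with mean at least $cM^2\Lambda$. By Chernoff's bound it is less than $\theta$ with probability at most $N^{-4}$. There are $O(N^3)$ cells, so the result follows by induction on the cells.
\end{proof}

\subsection{The cost of a pause}

During a pause, active facilitated neurons must refrain from spiking efficiently, while the other neurons get facilitated and come back afterwards. One of these two effects always lowers the mean of $\Psi$.

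\begin{lemma}\label{lem:pause}
For every initial state and every $n\le7\theta$,
\[
\E\big[\Psi(X_{S_n})\,e^{C_1\delta Y_{S_n}(\delta)};\ S_n\le\zeta\big]\le e^{C\Lambda}\Psi(X_0).
\]
Let $n\ge4\theta$ and $d\in\{\delta',\delta\}$. The bound gains a factor $e^{-cNd}$ if we restrict to the event
\begin{equation}\label{eq:pause}
S_{n-m}-S_\theta>1,\quad\text{or}\quad d_l>d\ \text{ for some }\theta\le l\le n-2m-\theta .
\end{equation}
\end{lemma}

\begin{proof}
Fix $r\in[q,1]$ and apply the product formula with times $s_1<\dots<s_n\le7L$ and horizon $s_n$. Give a driven non-emitter the value $r$ while it is active and facilitated, $1$ otherwise, and $0$ once it has spiked efficiently. Its factor is at most its mean value at time $s_n$ plus $C\delta^2$.

While the neuron is active and facilitated, its value has drift $\eta(1-r)-r=-b(r-q)$. When it is activated with a facilitated synapse, its value drops by $1-r$. Nothing else changes the value. The mean value at $s_n$ is thus at most the initial value.

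The factor of an emitter is at most $C$. Summing over the emitters and integrating over the times costs at most $(CNL)^n/n!\le e^{C\Lambda}$. This proves the first bound.

Suppose now that the times satisfy \eqref{eq:pause}. If $s_{n-m}-s_\theta>1$, let $[u,u+h]=[s_\theta,s_\theta+1]$. Otherwise let $[u,u+h]=[s_l,s_l+d]$. In both cases a neuron that spikes in $(0,u+h]$ is activated by time $s_n$, and is then still facilitated with probability at least $e^{-\eta L}\ge d$. If the spike lies in $[u,u+h]$, this probability is at least $cd/h$. Indeed $h=1$ in the first case, and in the second the activation occurs by time $s_{l+2\theta-1}\le s_{n-m}\le s_\theta+1$.

An initially active facilitated neuron spends a mean time at least $cd$ in that state before $s_n$. Consider any other neuron. By time $s_\theta\le u$ it has either been activated with a facilitated synapse, or been active and unfacilitated. In the latter case it either spikes before $u$, or has conditional probability at least $h/2$ of spiking in $[u,u+h]$. So its mean number of facilitated activations is at least $cd$. The previous bound on the product of the factors therefore improves by
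\[
\exp\big(-cd\,[(r-q)X_0+(1-r)(N-X_0)]\big).
\]
To finish, consider the continuous function
\[
(r,x)\longmapsto\frac1N\log\frac{\Psi(xN)}{\psi_r(xN)}+(r-q)x+(1-r)(1-x)
\]
on $[q,1]\times[0,1]$. It does not depend on $N$, and its three terms are nonnegative. The last two vanish together only at $(q,1)$ and $(1,0)$, where the first equals $\log(1+p)$ and $-\log\rho$. The function is therefore bounded below by a positive constant, which gives the factor $e^{-cNd}$.
\end{proof}

\subsection{Regular spikes}

Let $k>7\theta$ and $j=k-2m$. The index $k$ is \emph{regular} if
\begin{enumerate}
\item[(R1)] $S_{k-m}-S_{k-6\theta}\le1$, and $d_l\le\delta'$ for all $k-6\theta\le l\le j-\theta$;
\item[(R2)] the interval $(S_j-W,S_j)$ is fast.
\end{enumerate}
Define
\[
\U(t)=\E\sum_{k\ge1}\Psi(X_{S_k})\,\one\{t\le S_k\le\zeta\wedge2T\},
\]
and let $\U^{\rm irr}(t)$ be the same sum over irregular indices. For $t\ge8W$ only indices $k>7\theta$ contribute.

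\begin{proposition}\label{prop:regular}
For large $M$ and every initial state, $\U(T/4)\le e^{C\Lambda}$ and $\U^{\rm irr}(T/2)\le e^{(C-cM)\Lambda}$.
\end{proposition}

\begin{proof}
Let $t\ge8W$. We split the indices into three classes.

If (R1) fails, apply Lemma \ref{lem:pause} from time $S_{k-7\theta}$, with $n=7\theta$ and $d=\delta'$. These indices contribute at most $e^{(C-cM)\Lambda}\U(t-8W)$.

For the other two classes, the first part of Lemma \ref{lem:pause} lets us replace $\Psi(X_{S_k})$ by $e^{C\Lambda}\Psi(X_{S_j-})$. Since $d_{j-\theta}\le\delta'$, we also have $B\le Y(\delta')$ just before $S_j$. For regular $k$, we sum over $j$ by the compensation formula and apply Lemma \ref{lem:fast} to the preceding interval of length $W$. The contribution is at most $2TNe^{CM\Lambda}$.

Suppose finally that (R1) holds and (R2) fails. Note that if $i\le j-\theta$ and $d_l\le\delta$ for all $i\le l\le j-\theta$, then $(S_i,S_j)$ is fast. So there is a largest $l\le j-\theta$ with $d_l>\delta$, and it satisfies $l<k-6\theta$ and $S_{l+1}>S_j-W$. In particular $S_{l-\theta}\ge t-8W$. Put $i=l+3\theta<j-\theta$. Then $(S_i,S_j)$ is fast and shorter than $W$, and $B_{S_i}\le Y_{S_i}(\delta)$.

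For fixed $l$, sum over $j$ by compensation and Lemma \ref{lem:fast}, applied from time $S_i$. Then apply Lemma \ref{lem:pause} from time $S_{l-\theta}$, with $n=4\theta$ and $d=\delta$, and sum over $l$. The contribution is at most $e^{(CM-cM^2)\Lambda}\U(t-8W)$.

For large $M$ we have obtained
\[
\U^{\rm irr}(t)\le e^{(C-cM)\Lambda}\,\U(t-8W),\qquad \U(t)\le\U^{\rm irr}(t)+e^{CM\Lambda}.
\]
The function $\U$ does not depend on $M$. Taking one fixed large value of $M$ gives $\U(t)\le\frac12\U(t-8W)+e^{C\Lambda}$. Since $\U(0)\le2TN\rho^{-N}$ and $T/W\gg N$, iteration proves the first claim. The second follows from the first displayed inequality.
\end{proof}

\subsection{The first long delay}

A delay could exceed $L$ at a moment when the network is about to recover. We avoid this case by selecting an index after which there are few efficient spikes. Let $r_0=1-p(1-e^{-b})/2$ and
\begin{gather*}
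\sigma_k=\max(S_k,\,S_{k-m}+L_1),\qquad \nu_k=\#\{k-m<i\le k:\ S_i>S_{k-m}+L_1-1\},\\
V_k=r_0^{X_{\sigma_k}}\,\one\{S_{k+1}>\sigma_k,\ T-4L\le S_k\le\zeta\wedge2T\}.
\end{gather*}
By \eqref{eq:bin} and Markov's inequality, from any state,
\begin{align}
\P(\text{at most $n$ efficient spikes in }(0,1])&\le2^nr_0^{X_0},\label{eq:few1}\\
\P(\text{at most $2\theta$ efficient spikes in }(0,L_1])&\le\alpha^{-2\theta}(q+e^{-bL_1}+\alpha)^{X_0}\le e^{C\Lambda}q^{X_0}.\label{eq:few2}
\end{align}

\begin{proposition}\label{prop:long}
Let $J=e^{2\eta/\epsilon}$. For large $M$ and every initial state,
\[
\P(T<\zeta\le2T)\le\rho^N+2^{\theta\alpha}\;\E\sum_{k\ \mathrm{regular}}2^{J\nu_k}V_k .
\]
\end{proposition}

\begin{proof}
Suppose that $T<\zeta\le2T$. If $d_{k_*-3\theta}>L_1$, then $k_*$ is irregular. Since $d_{k_*}>L_1$, \eqref{eq:few2} bounds the probability of this case by $e^{C\Lambda}\rho^N\U^{\rm irr}(T/2)$.

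Otherwise, for $0\le i\le\lfloor L-L_1\rfloor$, let $l_i$ be the first index $l>k_*-3\theta$ with $d_l>L_1+i$. Put $n_i=l_i-l_0<3\theta$. There is an $i<\lfloor L-L_1\rfloor$ with
\[
n_{i+1}\le Jn_i+\theta\alpha .
\]
Indeed, if there were none, the last $n_i$ would exceed $J^{\epsilon\ell/\eta-2}\theta\alpha=\theta/(J^2\alpha)>3\theta$.

Take such an $i$ and set $k=l_i+m$. From $d_{l_i-1}\le L_1+i<d_{l_i}$ we get $T-4L\le S_k\le\zeta$ and $\sigma_k\le S_{l_i}+L_1+i<S_{k+1}$. Moreover $S_{l_{i+1}+\theta}>\sigma_k+1$. So $(\sigma_k,\sigma_k+1]$ contains at most $Jn_i+\theta\alpha$ efficient spikes.

If $k$ is regular, then $S_{l_0+\theta}>S_{l_0}+L_1\ge S_{k-m}+L_1-1$. The $n_i$ indices $l_0+\theta,\dots,k$ are thus counted by $\nu_k$. Applying \eqref{eq:few1} at the stopping time $\sigma_k$ gives the sum in the statement.

In the same way, irregular indices contribute at most $e^{C\theta}\,\E\sum_{k\ \mathrm{irregular}}V_k$. For any $H\ge1$ we have $r_0^x\le e^{-H\Lambda}+e^{CH\Lambda}q^x$. For the first term, note that $V_k>0$ implies $d_{k-m}>L_1$, and use \eqref{eq:few2} at time $S_{k-m}$. For the second, \eqref{eq:die} shows that the conditional mean of $q^{X_{\sigma_k}}\one\{S_{k+1}>\sigma_k\}$ at time $S_k$ is $q^{X_{S_k}}$. The contribution is therefore at most
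\[
\rho^N\big(e^{(C-H)\Lambda}\U(T/2)+e^{CH\Lambda}\U^{\rm irr}(T/2)\big).
\]
We conclude with Proposition \ref{prop:regular}, choosing first $H$ and then $M$ large.
\end{proof}

The constant $M$ is fixed from now on.

\section{The last efficient spikes}\label{sec:last}

In this section the network starts just after an efficient spike. Exactly one neuron is then at level $0$, and we regard it as the emitter of a spike at time $s_0=0$. Write $f=F_0$ and $f_*=Np/(1+p)$. The state is \emph{typical} if $|f-f_*|\le f_*/2$ and $B_0\le C_2K$, where the constant $C_2$ is chosen in Section \ref{sec:rate}.

We show that, from a typical state, the final sequence of $2m$ efficient spikes has probability about
\[
Q(f)=\frac{q^{f-1}}{m!}\left(\frac{\rho f^2}{pq^2(N-f)}\right)^m .
\]
The bracket equals $N/\eta$ at $f=f_*$, and $f_*/q=Np/\rho$. Hence, for $|f-f_*|\le f_*/2$,
\begin{equation}\label{eq:QGamma}
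fQ(f)=\Gamma\,\frac{q^f}{\rho^N}\,\exp\big(O(\theta|f-f_*|/N)\big).
\end{equation}
Let $\mathbf P$ be the law of $(v,\xi)$, where $v_1<\dots<v_m$ is an ordered i.i.d. sample of density $\varphi$, and $\xi_1,\dots,\xi_m$ are independent exponential variables of mean $1$, independent of $v$.

\subsection{Lower bound}

Let $\Omega$ be the set of $(v,\xi)$ with
\[
\max_jv_j\le L,\qquad\sum_j\xi_j\le\ell\theta,\qquad\sum_j\xi_je^{\eta v_j}\le N\alpha^a/\ell .
\]
The first condition has probability at least $(1-e^{-L}/\rho)^m\succeq1$. Given it, the two sums have means at most $\theta$ and $C\theta Le^{(\eta-\eta_1)L}\le CN\alpha^a/\ell^3$, by \eqref{eq:scales}. Markov's inequality gives $\mathbf P(\Omega)\succeq1$.

In the network, put
\[
D=S_m,\qquad v_j=S_{m+j}-D,\qquad\xi_j=(N-f)(S_j-S_{j-1})\,\pi(v_j).
\]
Let $\mathcal H$ be the event that exactly $2m$ more efficient spikes occur, that each of them is the first spike of an initially active neuron, and that $(v,\xi)\in\Omega$.

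\begin{lemma}\label{lem:lower}
From a typical state, $\P(\mathcal H,\ (v,\xi)\in E)\succeq Q(f)\,\mathbf P(E)$, uniformly over Borel sets $E\subset\Omega$.
\end{lemma}

\begin{proof}
Use the product formula with infinite horizon. A neuron that spikes in $[s_{j-1},s_j)$, for $1\le j\le m$, is activated at time $D+v_j$. It then spikes efficiently with probability at most $\pi(v_j)$. A neuron that spikes at or after time $D$ is never activated again.

Let $u=\sum_j(s_j-s_{j-1})\pi(v_j)\le D$. The factor of each of the $N-f$ unfacilitated neurons is at least $1-u$. The factor of each of the $f-1-2m$ facilitated non-emitters is at least $q-\eta Du$. Indeed its first spike is efficient with probability at most $p$, and an inefficient spike before $D$ requires a loss mark before $D$.

The emitters can be chosen in at least $(f-B_0-2m)^{2m}\succeq f^{2m}$ ways. The product of their factors, including that of the emitter at $s_0$, is at least
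\[
e^{-2mbD}\prod_{j=1}^me^{-bv_j}\big(1-\pi(v_j)\big).
\]
On $\Omega$ we have $D\le C\alpha^a/\ell$ and $Nu\le C\ell\theta$, so $mD$ and $Nu^2\le NDu$ are $O(\err)$. The density of the spike times is therefore
\[
\succeq q^{f-1}(f/q)^{2m}\prod_{j=1}^me^{-\xi_j}e^{-bv_j}\big(1-\pi(v_j)\big).
\]
Changing variables from $s_j-s_{j-1}$ to $\xi_j$ and using \eqref{eq:phi} gives the result.
\end{proof}

\subsection{Upper bound}

Proposition \ref{prop:long} leads us to consider, for an initial state $z$,
\[
Q^+(z)=\E_z\big[2^{J\nu_{2m}}\,r_0^{X_{\sigma_{2m}}};\ S_m\le1,\ S_{2m}\le L+1,\ S_{2m+1}>\sigma_{2m}\big].
\]
By \eqref{eq:few2} we always have
\begin{equation}\label{eq:crude}
Q^+(z)\le e^{C\Lambda}q^{f-B_0}.
\end{equation}
The precise bound must allow for efficient spikes from neurons that were activated along the way.

\begin{lemma}\label{lem:upper}
If $z$ is typical, then $Q^+(z)\preceq Q(f)$.
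\end{lemma}

\begin{proof}
Apply the product formula with times $s_1<\dots<s_m=D<t_1<\dots<t_m$ and horizon $\sigma=\sigma_{2m}\ge D+L_1$. The neurons that spike in $[s_{j-1},s_j)$ form \emph{batch} $j$, which is activated at time $t_j$. The initially quiescent neurons other than the emitter at $s_0$ are activated by time $D$. No neuron spikes more than twice. Put
\[
\Delta_j=e^{-s_{j-1}}-e^{-s_j},\qquad g(t)=\min\big(1,e^{\eta_1(t-L_1)}\big).
\]

\emph{Non-emitters.} A neuron that is active and facilitated at time $\sigma-u$, and has no efficient spike left to emit, contributes at most $1-\chi(u)$, where
\[
\chi(u)=p(1-e^{-bu})+(1-r_0)e^{-bu}.
\]
We have $\chi(\sigma-t_j)\ge\max\{1-r_0,\ p(1-g(t_j))\}$. So a member of batch $j$ with no later efficient spike contributes at most $1-\pi_j'$, where $\pi_j'=\pi(t_j)/(1+Cg(t_j))$. According to its initial state, the factor of a non-emitter is then at most
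\[
\begin{array}{ll}
q+e^{-bL_1}&\text{if active and facilitated,}\\
q+e^{-bL_1}+\eta D&\text{if quiescent and facilitated,}\\
\exp(-\sum_j\Delta_j\pi'_j)&\text{if active and unfacilitated,}\\
1&\text{if quiescent and unfacilitated.}
\end{array}
\]
All these bounds are at least $c$, and the first two are at least $q$. Multiply them over all neurons except the emitter at $s_0$. Multiply also by $\prod_j(1-\pi'_j)$, which accounts for the future of the emitters at $s_0,\dots,s_{m-1}$. By \eqref{eq:scales} the result is
\begin{equation}\label{eq:base}
\preceq q^{f-1}e^{CKD}\prod_{j=1}^m(1-\pi_j')\,e^{-(N-f)\Delta_j\pi'_j}.
\end{equation}

\emph{Emitters.} We correct \eqref{eq:base} by one ratio per efficient spike, and sum over its emitter. The spike at $s_j$ is the first spike of an initially facilitated neuron, which gives at most $f/q$. If the spike at $t_k$ is a first spike, it gives at most $(f/q)e^{D}e^{-bt_k}$.

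Otherwise the spike at $t_k$ comes from a member of a batch $j<k$. Such a neuron spikes efficiently at $t_k$ with density at most $e^{-\eta(t_j-D)}e^{-b(t_k-t_j)}\le Ce^{t_j-bt_k}$. It is either the emitter at $s_{j-1}$, or one of at most $N$ neurons, each of which joins the batch with probability at most $C\Delta_j$. Altogether the spike at $t_k$ gives at most
\[
\frac fq\,e^De^{-bt_k}\Big[1+\frac CN\sum_{j<k}(1+N\Delta_j)e^{t_j}\Big].
\]

\emph{Integration.} Passing from the variables $s_j$ to the variables $\Delta_j$ costs a Jacobian at most $e^{mD}$. Since $m\le K$ and $D\le2\sum_j\Delta_j$, all the terms in $D$ together are at most $\exp(CK\sum_j\Delta_j)$. The function $\pi g$ is nonincreasing, so \eqref{eq:scales} gives $K\le C\alpha^{\epsilon/2}N\pi(t)g(t)$ for $t\le L+1$. With a larger constant $C'$ we thus have
\[
(N-f)\pi_j'-CK\ \ge\ \frac{(N-f)\pi(t_j)}{1+C'g(t_j)}.
\]
Define $\xi_j$ as $\Delta_j$ times the right-hand side, so that $N\Delta_j\le C\xi_je^{\eta t_j}$. Note also that $1-\pi'_j\le(1-\pi(t_j))(1+Cg(t_j))$ and $2^{J\nu_{2m}}\le\prod_j(1+Cg(t_j))$. Drop the constraints on $D$, rename $t_j$ as $v_j$ and use \eqref{eq:phi}. This yields $Q^+(z)\preceq Q(f)\,I$, where
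\[
I=\mathbf E\prod_{k=1}^m\one_{\{v_k\le L+1\}}\big(1+Cg(v_k)\big)\Big[1+\frac CN\sum_{j<k}(1+\xi_j)e^{bv_j}\Big].
\]

It remains to show that $I\preceq1$. If $v_j<v_k\le L+1$, then $e^{bv_j}\le g(v_j)\,e^{\eta_1(L+1)}e^{(b-\eta_1)v_k}$. The square bracket is therefore at most $1+w(v_k)\Sigma$, where
\[
\Sigma=\frac12\sum_{j=1}^m(1+\xi_j)g(v_j),\qquad w(t)=\frac CN\,e^{\eta_1L+(b-\eta_1)t}\,\one_{\{t\le L+1\}}.
\]
The resulting bound is symmetric, so we may treat the pairs $(v_j,\xi_j)$ as i.i.d. Since $\Sigma^n\le n!\,e^\Sigma$,
\[
\prod_k\big(1+w(v_k)\Sigma\big)\le e^\Sigma\sum_{P\subset\{1,\dots,m\}}|P|!\prod_{k\in P}w(v_k).
\]
Integrating $e^\Sigma$ over $\xi$ gives at most $\prod_j(1+Cg(v_j))$. Hence
\[
I\le\Big(1+C\int g\varphi\Big)^m\ \sum_{n\ge0}\Big(Cm\int w\varphi\Big)^n .
\]
Finally, $\varphi(t)\le e^{-t}/\rho$ gives $m\int g\varphi\le C\theta\ell e^{-\eta_1L_1}\le C\err$ and $m\int w\varphi\le C\alpha\ell e^{\eta L}=C\ell\alpha^\epsilon$. So $I\preceq1$.
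\end{proof}

\section{The extinction rate}\label{sec:rate}

\subsection{Averaging over the state}

Let $Z^+$ be the state that would follow an efficient spike at time $W$, when $X_W\ge1$. It has $F_W$ facilitated neurons and at most $B_W+1$ quiescent ones. Call a state \emph{central} if it is typical and $|f-f_*|\le\sqrt N\log N+C_2K$.

\begin{proposition}\label{prop:flux}
Let $C_2$ be large. For every initial state,
\[
\E\big[X_WQ^+(Z^+);\ (0,W)\text{ fast}\big]\preceq\Gamma .
\]
If $X_0\ge c_0N$, then $\E[X_WQ(F_W);\ Z^+\text{ central}]\succeq\Gamma$.
\end{proposition}

\begin{proof}
Write $\bar F$, $G$ and $Y$ for $\bar F_W$, $G_W$ and $Y_W(\delta)$. We have $\E q^{\bar F}=(1+o(1))\rho^N$. Let $\tilde\P$ have density $q^{\bar F}/\E q^{\bar F}$. Under $\tilde\P$ the clocks of different neurons are still independent, those of each neuron have density in $[q,1/q]$, and $\tilde\E\bar F=f_*+O(1)$. Hoeffding's inequality, independence and \eqref{eq:EG} give
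\begin{equation}\label{eq:tilt}
\tilde\P\big(|\bar F-f_*|>u\sqrt N\big)\le Ce^{-u^2},\qquad\tilde\E q^{-4G}\le e^{CN\delta^2},\qquad\tilde\E q^{-2(G+Y)}\le e^{CK}.
\end{equation}
Let $\mathcal T=\{|\bar F-f_*|\le f_*/4,\ G+Y+1\le C_2K\}$. The inequalities of Markov and Cauchy--Schwarz give
\begin{equation}\label{eq:atypical}
\tilde\E\big[q^{-G-Y};\mathcal T^c\big]\le e^{CK}\big(q^{C_2K}+e^{-cN}\big),
\end{equation}
with constants independent of $C_2$. By \eqref{eq:sandwich} and \eqref{eq:crude}, we can thus choose $C_2$ so that $\mathcal T^c$ contributes at most $\rho^N=o(\Gamma)$ to the first expectation.

If $\mathcal T$ occurs and $(0,W)$ is fast, then $Z^+$ is typical. By Lemma \ref{lem:upper}, \eqref{eq:sandwich} and \eqref{eq:QGamma}, this part is
\[
\preceq\Gamma\;\tilde\E\big[q^{-2G}e^{C\theta|\bar F-f_*|/N}\big]\le\Gamma\exp\big(C(N\delta^2+\theta/\sqrt N+\theta^2/N)\big)\preceq\Gamma,
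\]
where we used Cauchy--Schwarz and \eqref{eq:tilt}.

For the lower bound, restrict to the event that $\mathcal T$ occurs, $(0,W)$ is fast and $|\bar F-f_*|\le\sqrt N\log N$. Its $\tilde\P$-probability is $1-o(1)$, by Lemma \ref{lem:start}, \eqref{eq:tilt} and \eqref{eq:atypical}. On this event $Z^+$ is central, $X_W\ge(1-C\delta)F_W$ and $q^{F_W}\ge q^{\bar F}$. The claim follows from \eqref{eq:QGamma}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\paragraph{Upper bound on $\gamma$.} In the sum of Proposition \ref{prop:long}, condition at time $S_j$, where $j=k-2m$. The $k$-th term is bounded by $Q^+$ of the state at $S_j$, on the event that $S_j\in[T-6L,2T]$ and $(S_j-W,S_j)$ is fast. The compensation formula and Proposition \ref{prop:flux} give
\[
\varkappa:=\sup_z\P_z(T<\zeta\le2T)\preceq\Gamma T .
\]
In particular $\varkappa=o(1)$, by \eqref{eq:Gamma}.

Let $X_0\ge c_0N$ and $u_n=\P(\zeta>nT)$. Lemma \ref{lem:start} gives $u_1=1-o(1)$. For $n\ge1$, the Markov property at time $(n-1)T$ gives $u_n-u_{n+1}\le\varkappa u_{n-1}$. By induction, all the ratios $u_{n+1}/u_n$ are at least $\min(u_1,1-2\varkappa)=1-o(1)$. The same inequality then gives $u_{n+1}/u_n\ge1-(1+o(1))\varkappa$ for $n\ge1$. Since $\tau\ge\zeta-2L$,
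\begin{equation}\label{eq:survival}
\P(\tau>t)\ge(1-o(1))\exp\big(-(1+o(1))\varkappa t/T\big)\qquad\text{uniformly in }t\ge0 .
\end{equation}
Apply this to the state $z\in R^*$ with all synapses facilitated and one neuron at each level below $\theta$. We have $e^{-\gamma t}\ge\mu(z)\P_z(\tau>t)$. Letting $t\to\infty$ gives $\gamma\preceq\Gamma$.

\paragraph{Lower bound on $\gamma$.} Let $\mathcal B$ be the event that, for some $j\ge1$, the state at $S_j$ is central and the subsequent trajectory belongs to $\mathcal H$. This $j$ is unique, since exactly $2m$ efficient spikes follow it. For any initial law and any Borel set $E\subset\Omega$, the compensation formula, Lemma \ref{lem:lower} and Proposition \ref{prop:flux} give
\begin{equation}\label{eq:lastexit}
\P\big(\mathcal B,\ (v,\xi)\in E\big)\succeq\mathbf P(E)\,\Gamma\int_0^\infty\P(X_t\ge c_0N)\,dt .
\end{equation}
From a state with $0<X<c_0N$, \eqref{eq:die} shows that $X$ vanishes within time $W$ with probability at least $q^{c_0N}/2$. The mean time spent in such states is thus at most $2Wq^{-c_0N}$. This is $o(1/\Gamma)$, by \eqref{eq:Gamma} and $q^{c_0}>\rho$. Therefore
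\begin{equation}\label{eq:occupation}
\int_0^\infty\P(X_t\ge c_0N)\,dt\ge\E\tau_0-o(1/\Gamma)\ge\E\tau-o(1/\Gamma).
\end{equation}
Take $E=\Omega$ in \eqref{eq:lastexit}. Its left-hand side is at most $1$, so
\begin{equation}\label{eq:mean}
\Gamma\,\E\tau\preceq1\qquad\text{for every initial law.}
\end{equation}
Since $\E_\mu\tau=1/\gamma$, we obtain $\gamma\succeq\Gamma$.

Finally, as $a$ increases to $\min(1,1/\eta)$, the ratio $a/(1+a)$ increases to $\min(1/2,p)$. If $\theta\le N^\kappa$ with $\kappa<\min(1/2,p)$, we can thus choose $a$ so that $\err=\theta^{1+a}N^{-a}\to0$. Then $\gamma\sim\Gamma$. \hfill$\square$

\section{How the activity ends}\label{sec:end}

We prove Theorem \ref{thm:end}. Choose $a$ so that $\err\to0$. The relation $\preceq$ now means an inequality up to a factor $1+o(1)$.

\paragraph{Proof of (i).} Under $\mu$ this follows from $\gamma\sim\Gamma$. If $X_0\ge c_0N$, then \eqref{eq:survival} gives $\liminf\P(\Gamma\tau>t)\ge e^{-t}$ for each $t$, while \eqref{eq:mean} gives $\limsup\int_0^\infty\P(\Gamma\tau>t)\,dt\le1$. So the survival function of $\Gamma\tau$ converges to $e^{-t}$ in $L^1$. Being monotone, it also converges pointwise. \hfill$\square$

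\paragraph{Proof of (ii) and (iii).} By (i), \eqref{eq:lastexit} and \eqref{eq:occupation},
\[
\P\big(\mathcal B,\ (v,\xi)\in E\big)\ge(1-o(1))\,\mathbf P(E)\qquad\text{uniformly in }E\subset\Omega .
\]
Since $\mathbf P(\Omega)\to1$, we get $\P(\mathcal B)\to1$, and the law of $(v,\xi)$ is within $o(1)$ of $\mathbf P$ in total variation. On $\mathcal B$ we have $S^*=S_j+D$, and the later efficient spikes occur at the times $S^*+v_i$. This proves the claim about their law.

On $\mathcal B$, condition on the central state at $S_j$, and on the times and emitters of the last $2m$ efficient spikes. By the product formula the non-emitters are then independent. Each is conditioned on an event of probability at least $c$, as the proof of Lemma \ref{lem:lower} shows.

Set aside the emitters, the neurons that are quiescent at $S_j$, and those with a clock event in $(S_j,S^*]$. Their mean number is $O(K+ND)$. This is $o(N/\theta)$, because $\theta K/N+\theta D\le C\err$. Each remaining neuron is active at $S^*$, has the same synaptic state as at $S_j$, and spikes exactly once more. Moreover $|f-f_*|=o(N/\theta)$ for a central state. This completes the proof of (ii).

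Measured from $S^*$, the spike time of a remaining neuron has density $e^{-t}$ if the neuron is unfacilitated. If it is facilitated, the spike is conditioned to be inefficient and has density $(e^{-t}-e^{-bt})/q$. The mixture of these two laws in the limiting proportions is
\[
\frac1{1+p}\,e^{-t}+\frac p{1+p}\,\frac{e^{-t}-e^{-bt}}q=\varphi(t).
\]
Let $\Phi$ be the distribution function of $\varphi$. Apply the Dvoretzky--Kiefer--Wolfowitz inequality to each of the two groups. Since $\theta=o(\sqrt N)$, the empirical distribution function of the last spike times of all $N$ neurons is uniformly within $o(1/\theta)$ of $\Phi$, in probability.

Put $v_0=0$ and $v_{m+1}=\infty$. A neuron ends at level $i$ exactly when its last spike, measured from $S^*$, lies in $[v_{m-i},v_{m-i+1})$. Hence, uniformly in $i$ and in probability,
\[
z_i^\infty/N=\Phi(v_{m-i+1})-\Phi(v_{m-i})+o(1/\theta).
\]
Under $\mathbf P$ these differences are the spacings of $m$ independent uniform points of $[0,1]$, so they form a uniform point of the simplex. A maximal coupling of $v$ with its law under $\mathbf P$ proves (iii). \hfill$\square$

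\section{Conclusion}

For thresholds up to $N^\kappa$ with $\kappa<\min(1/2,p)$, the extinction rate of the André--Pouzat network has an explicit equivalent, and the activity ends in one typical way. The fraction of facilitated neurons falls to $p/(1+p)$, only $\theta-1$ further spikes are transmitted, and these cut the population at uniformly distributed places into its final levels.

For larger sublinear thresholds we obtain the rate up to a factor $e^{o(\theta)}$. We have not proved that the restriction on $\kappa$ is necessary. When $\theta/N$ tends to a positive $\alpha$, as in the simulations of \cite{AP}, Theorem \ref{thm:rate} gives the exponent of the lifetime only up to $O(\alpha^{1+a})$, and we do not determine its exact value.

\end{document}
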